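# Four Outputs Suffice and Three Do Not: Spurious Minima of the Square Ratio Loss over Features That Span a Conservation Law

Claude

*Autonomous unpublished manuscript*

## Abstract

ConCerNet learns a conservation law from trajectories by minimizing the Square Ratio Loss of a network with $m$ outputs. Its guarantee concerns directional local minimality of conserved functions, and leaves open whether training can stop elsewhere. We show that, for a linear last layer over fixed features, the answer changes between $m=3$ and $m=4$.

(i) Let $m\ge4$. If a nonconstant linear combination of the features is conserved on the data, then so is every second-order critical point, and gradient flow converges to such a point from almost every start. If the best combination has relative conservation error $\varepsilon$, every second-order critical point has normalized loss at most $8\sqrt\varepsilon$. No number of outputs improves the square root.

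(ii) Let $m\le3$. There are noise-free systems in $\mathbb R^n$ with a linear conservation law on which a linear model with Gaussian initialization is trapped with probability $1-e^{-\Omega(n)}$: every continuous descent path stays nearly uncorrelated with the law.

The threshold arises because $|v|^{-2}$ is superharmonic exactly in dimensions four and higher.

## 1 Introduction

A conserved quantity is constant along each trajectory and varies between trajectories. Zhang et al. (2023) turn this description into the **Square Ratio Loss** (SRL). For each observation, SRL divides the squared latent distances within its trajectory by the squared latent distances to all observations. Their method, ConCerNet, then forces a learned dynamical model to preserve the function that this training returns. If training stops at a function that is not conserved, the model enforces a false law.

Their main theorem starts at a function of the true invariant and studies perturbations of it. Training starts at a random function, so we ask:

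> **Q1:** *If the model can represent a conservation law, is every local minimum of SRL conserved?*

Noisy observations and imperfect features usually leave only an approximate law available. This leads to a second question:

> **Q2:** *How large can the loss at a local minimum be when the model contains only an approximately conserved function?*

We answer both questions for a linear last layer over arbitrary fixed features. The deciding parameter is the number $m$ of outputs, even when only one scalar law is sought. The contributions are:

1. **Four outputs suffice.** For $m\ge4$ the answer to Q1 is yes for every data set and every feature map, and gradient flow succeeds from almost every start (Theorem 4.4).
2. **Three do not.** For $m\le3$ we construct systems on which descent for a linear model with Gaussian initialization succeeds with probability exponentially small in the state dimension (Theorem 4.7). Eight trajectories already suffice for a spurious minimum (Proposition 5.1).
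3. **The answer to Q2 is a square root.** For $m\ge4$ the worst-case loss at a local minimum has order $\sqrt\varepsilon$, where $\varepsilon$ is the smallest relative conservation error in the model. The best constant tends to $\sqrt2$ as $m\to\infty$ (Theorem 4.4 and Proposition 5.3).
4. **Expressiveness does not replace outputs.** For $m\le2$, some data sets from the spring mass system have a spurious local minimum over the class of all functions (Proposition 5.2).

## 2 Background and Related Work

### 2.1 Learning Conserved Quantities

The closest work is Zhang et al. (2023). Their theorem treats one output and an integral surrogate of SRL. Under Lipschitz and smallness assumptions, it asserts that a function of the invariant $g$ is a local minimum along each perturbation whose conditional mean given $g$ is zero. It does not address other critical points, and we do not use it. We know of no published result that excludes or constructs spurious minima of SRL.

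Other methods penalize the variance within trajectories. Ha and Jeong (2021) add a spreading term to exclude constants. Ray (2026) uses random restarts against local minima, and an eigenvector computation for polynomial dictionaries.

If one averages the numerator and denominator separately, the loss over fixed features is a generalized Rayleigh quotient, as in slow feature analysis (Wiskott and Sejnowski, 2002). Its local minima are all global. SRL averages after dividing, and sums of ratios are hard to optimize in general (see Shen and Yu, 2025).

### 2.2 Benign Landscapes from Extra Dimensions

Adding dimensions removes spurious minima in synchronization (Markdahl et al., 2018; McRae and Boumal, 2024) and in sensor network localization (Criscitiello et al., 2025). Mei et al. (2017) bound the suboptimality of local optima of low-rank semidefinite programs. We borrow from this literature the idea of averaging the Hessian over a chosen family of directions. Those objectives are polynomial, and the results do not cover a sum of ratios.

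### 2.3 Potential Theory in Learning

Earnshaw's principle says that a harmonic potential has no strict local minimum. It was applied to neural network training by Panigrahy et al. (2018). Related dimension conditions for smoothed Coulomb kernels underlie Coulomb GANs (Unterthiner et al., 2018). In those works the potential is chosen for this property. We find such a potential already present in SRL, along an $m$-dimensional slice of the parameter space.

## 3 Setting: The Square Ratio Loss

The data are $N$ trajectories of $T$ observations $x^i_t\in\mathbb R^n$. Let $X$ be a uniformly chosen observation. Let $X'$ be uniform on the trajectory of $X$, and let $X''$ be an independent copy of $X$. Conditioning on $X$ means conditioning on its index $(i,t)$.

For $H:\mathbb R^n\to\mathbb R^m$, write $\operatorname{Var}H=\mathbb E|H(X)-\mathbb EH(X)|^2$ and

$$
\begin{aligned}
U_H&=\mathbb E\big[|H(X)-H(X')|^2\mid X\big],\\
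D_H&=\mathbb E\big[|H(X)-H(X'')|^2\mid X\big]=|H(X)-\mathbb EH(X)|^2+\operatorname{Var}H .
\end{aligned}
$$

When $\operatorname{Var}H>0$, define

$$
L(H)=\mathbb E\,\frac{U_H}{D_H}.
$$

Equation (2) of Zhang et al. is exactly $L/N$. The loss is invariant under translation, orthogonal transformation and nonzero scaling of the output.

The words *nonconstant* and *conserved* refer to the data. Thus a nonconstant $H$ is conserved exactly when $L(H)=0$.

We consider models $H=W\psi$, where $\psi:\mathbb R^n\to\mathbb R^p$ is a nonconstant feature map and $W\in\mathbb R^{m\times p}$ is trained. The features may be coordinates, polynomials, random features, or the last hidden layer of a network. An output bias has no effect on $L$. We write $L(W)=L(W\psi)$.

## 4 Theory

**Definition 4.1.** The **defect** of a nonconstant function $g$ is $\varepsilon(g)=\mathbb EU_g/\operatorname{Var}g$. It is twice the fraction of the variance of $g$ that lies within trajectories. Let $\varepsilon_*$ be the smallest defect of a nonconstant scalar function $w\cdot\psi$.

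Since $L(g)\le\varepsilon(g)$, the global minimum of $L(W)$ is at most $\varepsilon_*$.

**Definition 4.2.** A matrix $W$ is a **second-order critical point** if $\nabla L(W)=0$ and $\nabla^2L(W)\succeq0$. A local minimum is **spurious** if it is not global.

Our positive results rest on one inequality, whose constants do not depend on the data or on any dimension. All proofs are in Appendix A.

**Theorem 4.3.** *Let $m\ge4$, and let $H:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R$ have variance one. Put $\Phi(v)=L(H+vg)$ for $v\in\mathbb R^m$ near zero. If $|\nabla\Phi(0)|\le\alpha$ and $\nabla^2\Phi(0)\succeq-\beta I$, where $\alpha,\beta\ge0$, then*

$$
L(H)\le 8\sqrt{\varepsilon(g)}+\frac\alpha2+3\sqrt\beta .
$$

**Theorem 4.4 (four outputs suffice).** *Let $m\ge4$, and fix any data set and any nonconstant feature map.*

1. *Every second-order critical point satisfies $L(W)\le8\sqrt{\varepsilon_*}$. If $m\ge5$, it also satisfies $L(W)\le\frac m{m-4}\sqrt{2\varepsilon_*}$.*
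2. *For Lebesgue-almost every initial matrix, the flow $\dot W=-\nabla L(W)$ converges to a second-order critical point.*
3. *Under Assumption 4.5, every second-order critical point is a global minimum and gives a nonconstant conserved function.*

**Assumption 4.5.** Some nonconstant linear combination of the features is conserved, that is, $\varepsilon_*=0$.

**Remark 4.6.** Suppose $g$ is conserved. Adding $vg$ to $H$ leaves every numerator unchanged, and each denominator is a quadratic in $v$ with isotropic leading part. So $\Phi$ is a nonnegative combination of translates of kernels $(|v|^2+\delta^2)^{-1}$. In $\mathbb R^m$,

$$
\Delta\frac1{|v|^2+\delta^2}=\frac{2(4-m)|v|^2-2m\delta^2}{(|v|^2+\delta^2)^3}.
$$

For $m\ge4$ and $\delta>0$ this is negative, so some direction has negative curvature. For $m\le3$ it is positive far from the center, and kernels arranged around a point can confine it.

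The next theorem shows that this confinement can capture nearly all random initializations.

**Theorem 4.7 (three outputs do not suffice).** *There is an absolute constant $c_0>0$ with the following property. For each $\theta\in(0,1)$ there are $c_1,\gamma>0$ such that, for all sufficiently large $n$, there exist*

- *a polynomial divergence-free vector field on $\mathbb R^n$ that conserves the last coordinate $z$, and*
- *$N=O(n^2)$ noise-free trajectories of this field, with $T=2$ and distinct values of $z$,*

*for which the following holds. Let $H(x)=Wx$, and let $W_0$ have independent standard Gaussian entries.*

1. *Let $m\le3$. With probability at least $1-e^{-c_1n}$, every continuous path of nonzero matrices $W_t$ from $W_0$ with $L(W_t)\le L(W_0)+\gamma$ satisfies*
$$
L(W_t)\ge c_0,\qquad \operatorname{Corr}(u\cdot W_tX,\,z)^2\le\theta\quad\text{for all }t\text{ and all }u\in\mathbb R^m\setminus\{0\}.
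$$
2. *Let $m\ge4$. With probability one, gradient flow from $W_0$ converges to $H(x)=vz$ for some $v\ne0$.*

**Remark 4.8.** On these data, gradient flow needs exponentially many independent restarts with at most three outputs, and one run with four. The covariance of the data has condition number $1+o(1)$, so the failure is not caused by poor scaling.

**Remark 4.9.** Part 1 of Theorem 4.4 applies to every local minimum of a fully trained network with a linear last layer. In that case $\varepsilon_*$ is computed from the hidden features at that minimum.

The proof of Theorem 4.3 needs only bounded functions and equality of the laws of $X$ and $X'$. It therefore also covers the integral loss of Zhang et al., taken with vector outputs and divided by the volume of the domain. To see this, draw $X$ and $Y$ independently and uniformly. Set $X'=Y$ if their invariant values are within the prescribed tolerance, and $X'=X$ otherwise.

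## 5 Examples

### 5.1 Small Systems

Spurious minima need neither high dimension nor many trajectories.

**Proposition 5.1.** *Let $m\le3$ and $N>(4+m)/(4-m)$. There is a smooth system on $\mathbb R^{m+1}$ that conserves its last coordinate, together with $N$ noise-free trajectories on distinct levels of that coordinate, for which the linear model has a local minimum with $L\ge1/(N+1)$. The global minimum is zero.*

The condition reads $N\ge2,4,8$ for $m=1,2,3$.

### 5.2 The Spring Mass System with Arbitrary Networks

**Proposition 5.2.** *Let $m\le2$. For all sufficiently large $N$, there are $N$ noise-free trajectories of $\dot x_1=x_2,\ \dot x_2=-x_1$ for which the energy has loss zero, while $L$ has a local minimum of positive loss over all assignments of values in $\mathbb R^m$ to the observed states.*

Any network that takes these values and is continuous in its parameters is at a local minimum with respect to all its layers. The trajectories in this example share states and energy levels.

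### 5.3 Approximate Conservation

**Proposition 5.3.** *Let $m\ge1$, $N\ge3$ and $2/(N+1)^2<\varepsilon<2$. There are data in $\mathbb R^2$ with $T=2$ for which the linear model has $\varepsilon_*=\varepsilon$ and a local minimum with $L=2/(N+1)$.*

Let $C_m$ be the smallest constant such that $L\le C_m\sqrt{\varepsilon_*}$ at every local minimum, for all data and features. Letting $\varepsilon\downarrow2/(N+1)^2$ in Proposition 5.3 gives $C_m\ge\sqrt2$. Since $N$ is arbitrary, the exponent $1/2$ cannot be increased either. With Theorem 4.4 and Proposition 5.1, we obtain:

| Outputs | Spurious minima under Assumption 4.5 | Best constant |
|---|---|---|
| $m\le3$ | possible | $C_m=\infty$ |
| $m=4$ | none | $\sqrt2\le C_4\le8$ |
| $m\ge5$ | none | $\sqrt2\le C_m\le\min\{8,\ \sqrt2\,m/(m-4)\}$ |

## 6 Discussions

### 6.1 Affine Recovery of the Law

Zhang et al. observe that the learned invariant is close to an affine function of the true one, and leave a convergence proof open. Theorem 4.4 supplies one in a specific case. Suppose the features are fixed, and their span contains exactly one nonconstant conserved function $g$ up to scaling and constants. Then gradient flow with $m\ge4$ converges to $vg+\text{constant}$, with $v\ne0$, from almost every start.

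The outputs are then collinear, so a single nonconstant output should be passed to the projection layer. The extra outputs are needed only during training. If the features span several functions of $g$, the theorem does not say which is selected.

### 6.2 Scope

The results concern the full-batch training loss. For $\varepsilon_*>0$ they bound the loss of a critical point and not its defect. Indeed, the local minimum in Proposition 5.3 has small loss and defect $2$.

Theorem 4.7 is a lower bound for descent on SRL. An eigenvector computation finds the law in that example. Our constructions use trajectories of very unequal amplitude, and we make no claim that the benchmarks of Zhang et al. contain such traps.

For the class of all functions on the observed states, spurious minima can occur when $m\le2$, and are excluded under Assumption 4.5 when $m\ge4$. We leave $m=3$ open for that particular class.

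## 7 Conclusion

Over fixed features that span a conservation law, SRL admits a global convergence guarantee for all data sets exactly when the model has at least four outputs. With fewer outputs, descent from a random start can fail with overwhelming probability. With only an approximate law, the worst local minimum for $m\ge4$ has loss of order $\sqrt{\varepsilon_*}$, and further outputs can improve only the constant.

## References

- Criscitiello, C., McRae, A. D., Rebjock, Q., and Boumal, N. Sensor network localization has a benign landscape after low-dimensional relaxation. arXiv:2507.15662, 2025.
- Ha, S. and Jeong, H. Discovering conservation laws from trajectories via machine learning. arXiv:2102.04008, 2021.
- Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., and Recht, B. First-order methods almost always avoid saddle points. arXiv:1710.07406, 2017.
- Łojasiewicz, S. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.
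- Markdahl, J., Thunberg, J., and Gonçalves, J. Almost global consensus on the $n$-sphere. *IEEE Transactions on Automatic Control*, 2018.
- McRae, A. D. and Boumal, N. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM Journal on Optimization*, 2024.
- Mei, S., Misiakiewicz, T., Montanari, A., and Oliveira, R. I. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
- Panigrahy, R., Rahimi, A., Sachdeva, S., and Zhang, Q. Convergence results for neural networks via electrodynamics. *ITCS*, 2018.
- Ray, R. D. From data to laws: Neural discovery of conservation laws without false positives. arXiv:2603.20474, 2026.
- Shen, K. and Yu, W. Quadratic transform for fractional programming in signal processing and machine learning. arXiv:2503.09977, 2025.
- Unterthiner, T., Nessler, B., Seward, C., Klambauer, G., Heusel, M., Ramsauer, H., and Hochreiter, S. Coulomb GANs: Provably optimal Nash equilibria via potential fields. *ICLR*, 2018.
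- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wiley, D. A., Strogatz, S. H., and Girvan, M. The size of the sync basin. *Chaos*, 2006.
- Wiskott, L. and Sejnowski, T. J. Slow feature analysis: Unsupervised learning of invariances. *Neural Computation*, 2002.
- Zhang, W., Weng, T.-W., Das, S., Megretski, A., Daniel, L., and Nguyen, L. M. ConCerNet: A contrastive learning based framework for automated conservation law discovery and trustworthy dynamical system prediction. *ICML*, 2023. arXiv:2302.05783.

## A Supplementary Proofs

### A.1 Proof of Theorem 4.3

**Notation.** Center $H$ and $g$, and write them for $H(X)$ and $g(X)$. Put $\varepsilon=\varepsilon(g)$ and

$$
\rho=\mathbb E[gH]\in\mathbb R^m,\qquad K=H-\rho g,\qquad s=\mathbb E|K|^2=1-|\rho|^2\in[0,1].
$$

Define the following functions of $X$:

$$
\begin{aligned}
U&=U_H,& a&=\mathbb E\big[(g(X)-g(X'))(H(X)-H(X'))\mid X\big],& e&=U_g,\\
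D&=1+|H|^2,& b&=gH+\rho,& c&=1+g^2 .
\end{aligned}
$$

Then $\mathbb Ee=\varepsilon$, $D\ge1$, and $|a|^2\le Ue$ by Cauchy–Schwarz. Expanding the squares gives

$$
\Gamma:=Dc-|b|^2=s+|H|^2+g^2-2g\,\rho\cdot H=sc+|K|^2 . \tag{1}
$$

In particular $sc\le\Gamma\le Dc$.

Since $X$ and $X'$ have the same law, $\mathbb EU_f\le4\operatorname{Var}f$ for every $f$. Apply this to $H$ and $K$, and use the triangle inequality for $H=K+\rho g$:

$$
\sqrt{\mathbb EU}\le\min\{2,\ 2\sqrt s+\sqrt\varepsilon\}. \tag{2}
$$

If $s\le\varepsilon$, then $L(H)\le\mathbb EU\le2\cdot3\sqrt\varepsilon$, and we are done. Assume from now on that $s>\varepsilon$.

We have

$$
\Phi(v)=\mathbb E\,\frac{U+2a\cdot v+e|v|^2}{D+2b\cdot v+c|v|^2}.
$$

The quadratic Taylor term of the fraction is

$$
\frac{e|v|^2}D-\frac{4(a\cdot v)(b\cdot v)}{D^2}-\frac{Uc|v|^2}{D^2}+\frac{4U(b\cdot v)^2}{D^3}.
$$

Sum it over an orthonormal basis of $\mathbb R^m$ and use (1). Together with the linear term, this gives

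$$
\tfrac12\nabla\Phi(0)=\mathbb E\Big[\frac aD-\frac{Ub}{D^2}\Big], \tag{3}
$$

$$
\tfrac12\Delta\Phi(0)=\mathbb E\Big[\frac{me}D-\frac{4\,a\cdot b}{D^2}-(m-4)\frac{Uc}{D^2}-\frac{4U\Gamma}{D^3}\Big]. \tag{4}
$$

**Step 1: the second-order condition.** Let $Q=\mathbb E[U\Gamma/D^3]$. Since $m\ge4$ and $\Gamma\le Dc$, the last two terms in (4) contribute at most $-mQ$. Since $c\le\Gamma/s$,

$$
\mathbb E\frac{|a\cdot b|}{D^2}\le\mathbb E\Big[\sqrt e\,\sqrt{Uc/D^3}\Big]\le\sqrt{\varepsilon Q/s}.
$$

The Hessian assumption therefore yields

$$
-\frac{m\beta}2\le m\varepsilon+4\sqrt{\varepsilon Q/s}-mQ .
$$

Multiply by $s/m$ and put $q=\sqrt{sQ}$. Using $s\le1$ and $4/m\le1$, we get $q^2\le\varepsilon+\beta/2+\sqrt\varepsilon\,q$. Hence

$$
q\le\sqrt\varepsilon+\sqrt{\varepsilon+\beta/2}\le2\sqrt\varepsilon+\sqrt\beta . \tag{5}
$$

**Step 2: the first-order condition.** We have

$$
\rho\cdot b=(H-K)\cdot H+1-s=D-(K\cdot H+s).
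$$

By Cauchy–Schwarz and (1),

$$
K\cdot H+s\le\sqrt{(|K|^2+s)(|H|^2+s)}\le\sqrt{\Gamma D}.
$$

Take the inner product of (3) with $\rho$, recalling that $|\rho|\le1$:

$$
\begin{aligned}
L(H)&=-\tfrac12\rho\cdot\nabla\Phi(0)+\mathbb E\frac{\rho\cdot a}D+\mathbb E\frac{U(K\cdot H+s)}{D^2}\\
&\le\frac\alpha2+\mathbb E\sqrt{Ue}+\mathbb E\Big[\sqrt U\sqrt{U\Gamma/D^3}\Big]\\
&\le\frac\alpha2+\sqrt{\varepsilon\,\mathbb EU}+\sqrt{Q\,\mathbb EU}.
\end{aligned}
$$

By (2) and $s>\varepsilon$, the second term is at most $2\sqrt\varepsilon$ and the third is at most $3q$. Now (5) completes the proof. ∎

### A.2 Proof of Theorem 4.4

**Parts 1 and 3.** By scale invariance, we may assume that $H=W\psi$ has variance one. Choose $g=w\cdot\psi$ with variance one and defect $\varepsilon_*$. Since $H+vg=(W+vw^\top)\psi$, Theorem 4.3 applies with $\alpha=\beta=0$. This proves the first bound, and Part 3 follows.

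For $m\ge5$, use the notation of A.1 and put $P=\mathbb E[Uc/D^2]$. Identity (4) holds for every value of $s$. Drop its last term, and use $\mathbb E[|a\cdot b|/D^2]\le\sqrt{\varepsilon_*P}$. Then

$$
0\le m\varepsilon_*+4\sqrt{\varepsilon_*P}-(m-4)P=\big(\sqrt P+\sqrt{\varepsilon_*}\big)\big(m\sqrt{\varepsilon_*}-(m-4)\sqrt P\big).
$$

So $\sqrt P\le\frac m{m-4}\sqrt{\varepsilon_*}$. For trajectory data, $\mathbb EU$ is twice the mean variance within trajectories, so it is at most $2$. Since $c\ge1$, Cauchy–Schwarz gives $L\le\sqrt{P\,\mathbb EU}\le\sqrt{2P}$.

**Part 2.** We use two known results.

- A gradient trajectory of a real analytic function that stays in a compact subset of its domain converges to a critical point (Łojasiewicz, 1984).
- For a $C^1$ self-map of a manifold with everywhere invertible differential, the initial points whose iterates converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2017, Theorem 2).

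Let $\Pi$ be the orthogonal projection onto the range of $\operatorname{Cov}\psi(X)$. Then $L(W)=L(W\Pi)$, so the flow leaves $W(I-\Pi)$ fixed. We may therefore assume that the covariance is positive definite.

Now $L$ is analytic on $\mathbb R^{m\times p}\setminus\{0\}$. Scale invariance gives $\langle W,\nabla L(W)\rangle=0$, so each trajectory stays on a sphere. It thus exists for all real times and converges to a critical point.

The time-one map is a diffeomorphism, and its differential at a critical point is $\exp(-\nabla^2L)$. By the second result, the initial points whose limit has a negative Hessian eigenvalue form a null set. ∎

### A.3 Proof of Theorem 4.7

We first find a strict local minimum of a function that does not depend on $n$. We then build data whose loss is uniformly close to a multiple of this function, and show that a Gaussian initialization lands near the minimum.

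**Step 1: a limiting landscape.** Let $m\le3$ and $0<\eta\le\kappa<1$. For an $m\times m$ matrix $\Sigma\succeq0$ of trace $m$ and $v\in\mathbb R^m$, put

$$
F(\Sigma,v)=\mathbb E\,\frac{|G|^2+\kappa m}{|G+v|^2+\eta(m+|v|^2)},\qquad G\sim\mathcal N(0,\Sigma).
$$

This function is continuous, even in $v$, and smooth where $\Sigma\succ0$. We choose $\eta$ and $\kappa$ so that $(I,0)$ is a strict local minimum for each of $m=1,2,3$.

Take $\Sigma=I$, and write $r=|G|^2$ and $\delta=\eta m$. By rotational symmetry, $F(I,v)=F(I,0)+k|v|^2+O(|v|^4)$, where

$$
k=\mathbb E\Big[(r+\kappa m)\Big(\frac{4r}{m(r+\delta)^3}-\frac{1+\eta}{(r+\delta)^2}\Big)\Big].
$$

Let $J=\mathbb E(r+\delta)^{-1}$. Gaussian integration by parts for the vector field $G/(r+\delta)$ gives

$$
1-\delta J=mJ-2\,\mathbb E\frac r{(r+\delta)^2}.
$$

So at $\kappa=\eta$,

$$
k=\frac4m\,\mathbb E\frac r{(r+\delta)^2}-(1+\eta)J=(1+\eta)J-\frac2m .
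$$

As $\eta\downarrow0$, $J$ increases to $\mathbb E[1/r]$. This limit is infinite for $m=1,2$, and equals $1>2/3$ for $m=3$. Fix $\eta=1/\ell$, with $\ell\ge2$ an integer so large that $k>0$ in all three cases. Then fix $\kappa\in(\eta,1)$ so close to $\eta$ that $k$ stays positive.

At $v=0$, with $\zeta\sim\mathcal N(0,I_m)$,

$$
F(\Sigma,0)=1+m(\kappa-\eta)\,\mathbb E\frac1{\zeta^\top\Sigma\zeta+\delta}.
$$

This is strictly convex in $\Sigma$ and invariant under orthogonal conjugation. Its unique minimizer at trace $m$ is therefore $I$.

Evenness gives $\nabla_vF(\Sigma,0)=0$, and the Hessian in $v$ is positive definite near $(I,0)$. Hence $F(\Sigma,v)>F(\Sigma,0)$ there whenever $v\ne0$. So $(I,0)$ is a strict local minimum, with value $F_0>1$.

We can thus choose a closed ball $\mathcal B$ around $(I,0)$ in the affine space $\{\operatorname{tr}\Sigma=m\}\times\mathbb R^m$, a smaller concentric ball $\mathcal B'$, and $\gamma_0\in(0,1/2)$, such that

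$$
\begin{gathered}
\Sigma\succeq I/2,\quad |v|^2\le\theta/4,\quad F\ge F_0\quad\text{on }\mathcal B,\\
F\ge F_0+5\gamma_0\ \text{ on }\partial\mathcal B,\qquad F\le F_0+\gamma_0\ \text{ on }\mathcal B'.
\end{gathered} \tag{6}
$$

We take the same $\gamma_0$ for the three values of $m$.

**Step 2: the data.** Write $x=(y,z)\in\mathbb R^d\times\mathbb R$, where $d=n-1$. Set

$$
M=d^2,\qquad \lambda=\frac{1-\kappa}{1+\kappa},\qquad \nu=\frac{\eta(1+\lambda)^2}2 .
$$

For $j\le M$, draw independent $y_j,\xi_j\sim\mathcal N(0,I_d)$, and let $y_j'=-\lambda y_j+\sqrt{1-\lambda^2}\,\xi_j$. The pair $(y_j,y_j')$ is exchangeable.

For each $j$ and each $\sigma,z\in\{\pm1\}$, include the trajectory with observations $(\sigma y_j,z)$ and $(\sigma y_j',z)$. Add $4M(\ell-1)$ trajectories resting at the origin. Then $N=4M\ell$, the data have mean zero, and

$$
\operatorname{Cov}X=\eta\operatorname{diag}(\widehat C,1),\qquad \widehat C=\frac1{2M}\sum_j\big(y_jy_j^\top+y_j'y_j'^\top\big).
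$$

The second-moment matrix of $M\ge d$ independent standard Gaussian vectors is within $O(\sqrt{d/M})$ of $I$ in operator norm, with probability tending to one (Vershynin, 2018, Theorem 4.6.1). Applying this to the $y_j$ and the $y_j'$ separately gives $\|\widehat C-I\|\to0$ in probability.

Consider $H=Ay+vz$ on the compact set $\mathcal K=\{\|A\|_F^2=m,\ |v|\le1\}$. There,

$$
L(A,v)=\frac\eta M\sum_{j=1}^M\frac14\sum_{w\in\{\pm y_j,\pm y_j'\}}\frac{\frac12|A(y_j-y_j')|^2}{|Aw+v|^2+\eta\big(\operatorname{tr}(A\widehat CA^\top)+|v|^2\big)}.
$$

Let $\widetilde L$ be this expression with the trace replaced by $m$. Then $L=(1+o(1))\widetilde L$ uniformly on $\mathcal K$, in probability. Moreover,

$$
\mathbb E\big[|A(y_j-y_j')|^2\mid y_j\big]=(1+\lambda)^2\big(|Ay_j|^2+\kappa m\big).
$$

By exchangeability and sign symmetry, $\mathbb E\widetilde L(A,v)=\nu F(AA^\top,v)$.

The function $\widetilde L$ is an average of $M$ independent nonnegative terms. Each is at most a constant times $|A(y_j-y_j')|^2$, so their subexponential norms are bounded uniformly in $d$ and on $\mathcal K$. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) gives, at each point of $\mathcal K$,

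$$
\mathbb P\big(|\widetilde L-\nu F|>d^{-1/4}\big)\le2\exp\big(-\Omega(d^{3/2})\big).
$$

A $d^{-4}$-net of $\mathcal K$ has $\exp(O(d\log d))$ points, so a union bound covers the net.

With probability tending to one, all $|y_j|$ and $|y_j'|$ are at most $d$. On that event each numerator is $O(d^2)$ and $O(d^2)$-Lipschitz, and each reciprocal denominator is $O(1)$ and $O(d)$-Lipschitz. So $\widetilde L$ is $O(d^3)$-Lipschitz on $\mathcal K$. The function $F(AA^\top,v)$ has a modulus of continuity independent of $d$. The estimate therefore extends from the net to $\mathcal K$, with error $o(1)$.

For all large $n$, we can thus fix a realization in which the vectors $y_j'-y_j$ span $\mathbb R^d$ and

$$
\sup_{\mathcal K}\big|L(A,v)-\nu F(AA^\top,v)\big|<\nu\gamma_0\quad(m=1,2,3),\qquad \|\eta^{-1}\operatorname{Cov}X-I\|=o(1). \tag{7}
$$

**Step 3: the dynamical system.** Perturb the value of $z$ on each trajectory so that the values $z_1,\dots,z_N$ are distinct. By continuity and compactness, (7) survives a sufficiently small perturbation.

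By Lagrange interpolation, choose a polynomial $f:\mathbb R\to\mathbb R^d$ such that $f(z_i)$ is the displacement in $y$ along trajectory $i$. The system

$$
\dot y=f(z),\qquad\dot z=0
$$

is polynomial and divergence-free, and it produces the data at times $0$ and $1$.

The displacements span $\mathbb R^d$, so the only conserved linear functions are multiples of $z$. Part 2 now follows from Theorem 4.4.

**Step 4: the barrier.** Let $m\le3$. For $W=(A,v)$ with $A\ne0$, put

$$
\pi(W)=\Big(\frac{mAA^\top}{\|A\|_F^2},\ \frac{\sqrt m\,v}{\|A\|_F}\Big).
$$

For Gaussian $W_0=(A_0,v_0)$, Bernstein's inequality shows that $(A_0A_0^\top/d,\ v_0/\sqrt d)$ lies in any fixed neighborhood of $(I,0)$ with probability $1-e^{-\Omega(d)}$. Hence $\pi(W_0)\in\mathcal B'$ with probability at least $1-e^{-c_1n}$.

On this event, (6), (7) and scale invariance give

$$
L(W_0)<\nu(F_0+2\gamma_0),\qquad L>\nu(F_0+4\gamma_0)\ \text{ on }\pi^{-1}(\partial\mathcal B).
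$$

The set $\pi^{-1}(\mathcal B)$ is closed among nonzero matrices, because $|v|\le\|A\|_F$ on it. Its boundary lies in $\pi^{-1}(\partial\mathcal B)$. With $\gamma=\nu\gamma_0$, no path in the statement can therefore leave it.

On this set, $L>\nu(F_0-\gamma_0)>\nu/2$. We take $c_0=\nu/2$, which does not depend on $\theta$.

Finally, let $\pi(W)=(\Sigma,v)\in\mathcal B$ and $u\ne0$. The squared cosine between $W^\top u$ and the last coordinate vector is

$$
\frac{(u\cdot v)^2}{u^\top\Sigma u+(u\cdot v)^2}\le\frac\theta2 .
$$

By (7), correlations of linear functions differ from these cosines by $o(1)$, uniformly. So the squared correlation is at most $\theta$ for large $n$. ∎

### A.4 Proof of Proposition 5.1

We use the following *persistence principle* here and in A.5. Suppose a continuous function on a compact neighborhood is strictly smaller at some interior point than everywhere on the boundary. Then the same holds for every continuous function that is uniformly close enough to it. Each such function has an interior local minimum.

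Write $x=(y,z)\in\mathbb R^m\times\mathbb R$, and let

$$
S=\{\pm e_k\}\cup\{(\pm e_k\pm e_l)/\sqrt2:k<l\}\subset\mathbb R^m .
$$

This set has $T=2m^2$ points. For $u$ uniform on $S$, we have $\mathbb Eu=0$ and $\mathbb Euu^\top=I/m$. A quadratic form is determined by its values on $S$.

Let the first trajectory visit the points $(u,1)$ for $u\in S$, and let the others rest at the origin. Put $\eta=1/N$. For $H=Ay+vz$, scale so that $\|A\|_F^2=m$, and write $r=|Au|^2$. Then $\mathbb Er=1$.

On the first trajectory, $U_H=r+1$ and $D_H=\eta(r+1)+(1-\eta)|Au+v|^2$. Elsewhere $U_H=0$. Hence

$$
L(A,v)=\eta\,\mathbb E\frac{r+1}{r+\eta+(1-\eta)(2v\cdot Au+|v|^2)} .
$$

The function $(r+1)/(r+\eta)$ is strictly convex. By Jensen's inequality, $L(A,0)\ge2/(N+1)$. Equality holds exactly when $r=1$ on $S$, that is, when $A$ is orthogonal.

The loss is even in $v$. For orthogonal $A$, with $\omega=(N-1)/(N+1)$,

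$$
L(A,v)=\frac2{N+1}\Big[1+\omega\Big(\frac{4\omega}m-1\Big)|v|^2+O(|v|^4)\Big].
$$

The assumption on $N$ says exactly that $4\omega>m$. So the Hessian in $v$ is positive definite near the compact set $Z=O(m)\times\{0\}$, while $\nabla_vL(A,0)=0$. It follows that $L>2/(N+1)$ on a compact neighborhood of $Z$ in the slice $\|A\|_F^2=m$, except on $Z$ itself.

Now move the resting trajectories to distinct points $(0,z_i)$ with $z_i$ small. By persistence, there is still a local minimum in the slice, with loss at least $1/(N+1)$. By scale invariance it is a local minimum among all matrices. A nonzero multiple of $z$ has loss zero.

To realize the data, choose a smooth embedded arc in $\mathbb R^m$ that visits the points of $S$ at times $1,\dots,T$. For $m=1$ this is a segment. Extend its velocity to a smooth compactly supported field $f$. Then take $\dot y=\chi(z)f(y)$ and $\dot z=0$, where $\chi$ is smooth, vanishes at every $z_i$, and has $\chi(1)=1$. ∎

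### A.5 Proof of Proposition 5.2

For $m=2$, the example adapts the twisted states of coupled oscillators (Wiley et al., 2006).

Identify the state space with $\mathbb C$, so that the flow is $x\mapsto e^{-it}x$. Identify the output space with $\mathbb R$ or $\mathbb C$. Let $M=2$ if $m=1$ and $M=5$ if $m=2$, and put $\zeta=e^{-2\pi i/M}$.

Take the $M$ trajectories $(\zeta^j,\zeta^{j+1})$, for $j\in\mathbb Z/M$, and $N-M$ trajectories resting at $0$. The energy is conserved and nonconstant.

We work near the assignment $H(0)=0$, $H(\zeta^j)=\zeta^j$. Replacing $H$ by $(H-H(0))/(H(1)-H(0))$ preserves the loss, so we may fix $H(0)=0$ and $H(1)=1$. Write $h_j=H(\zeta^j)$ and $h_{j+1}/h_j=e^{\tau_j-i\phi_j}$, with $\tau_j$ near $0$ and $\phi_j$ near $2\pi/M$.

As $N\to\infty$, the denominator at $\zeta^j$ tends to $|h_j|^2$, uniformly near this assignment. Therefore, uniformly,

$$
NL\ \longrightarrow\ \frac14\sum_j|h_j-h_{j+1}|^2\big(|h_j|^{-2}+|h_{j+1}|^{-2}\big)=\sum_j\cosh\tau_j\,(\cosh\tau_j-\cos\phi_j).
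$$

Each summand is at least $1-\cos\phi_j$, with equality only when $\tau_j=0$.

If $m=1$, every $\phi_j$ equals $\pi$. If $m=2$, the $\phi_j$ sum to $2\pi$ and lie in $(0,\pi/2)$, where $1-\cos$ is strictly convex. In both cases the limit has a strict local minimum of positive value at $h_j=\zeta^j$. Persistence gives the claim for large $N$. ∎

### A.6 Proof of Proposition 5.3

Write $x=(y,z)$. Let the first trajectory consist of the points $(\pm\sqrt N,0)$. For $i\ge2$, let trajectory $i$ consist of $(0,\mu_i\pm\delta)$, where

$$
2(1-1/N)\delta^2=\varepsilon,\qquad\sum_{i\ge2}\mu_i=0,\qquad\frac1N\sum_{i\ge2}\mu_i^2=1-\frac\varepsilon2 .
$$

Such $\mu_i$ exist because $N\ge3$ and $\varepsilon<2$. One may view $z$ as a conserved quantity observed with error at most $\delta$.

The coordinates $y$ and $z$ are centered and uncorrelated, and have variance one. The function $y\cos\phi+z\sin\phi$ has defect $2\cos^2\phi+\varepsilon\sin^2\phi$. Hence $\varepsilon_*=\varepsilon$.

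Scale $H=uy+vz$, with $u,v\in\mathbb R^m$, so that $|u|^2=1-t$ and $|v|^2=t$. Since $y$ and $z$ are supported on different trajectories, the loss depends only on $t$:

$$
L=\frac{2(1-t)}{1+N(1-t)}+\mathbb E\,\frac{t\,U_z}{1+tz^2}.
$$

At $t=0$, its value is $2/(N+1)$ and its derivative is $\varepsilon-2/(N+1)^2>0$. Since $t\ge0$, every $H=uy$ with $u\ne0$ is a local minimum. ∎
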